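\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,times}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\tQ}{\widetilde{Q}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{\bf The Limit of Momentum-based Accelerated Q-learning\\ along a Single Trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks what momentum-based accelerated Q-learning (AQL) learns when its samples come from one trajectory instead of a synchronous simulator. We show that the iterates are stable but generically do not converge to the optimal Q-function, and we identify exactly what is learned instead. The entries of the momentum move like the tiles of a sliding puzzle whose hole is the agent. Whenever the greedy policy settles, and always in policy evaluation, the algorithm converges to the discounted reward collected by a tile. The analysis covers a class of step sizes that includes the Speedy Q-learning, NeSA and ROOT-SA recursions. Within this class, the algorithm is correct on every finite problem if and only if the gain of its Nesterov term tends to zero. With the original step sizes, policy evaluation cannot carry a reward across a cut vertex, and on a large two-dimensional grid it divides the horizon by exactly $\pi-1$. In control, the greedy policy can lose almost all of the optimal return, or switch forever.
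\end{abstract}

\section{INTRODUCTION}

In reinforcement learning, an agent improves its decisions from the transitions that it observes while acting. Q-learning~\cite{watkins} is the standard model-free method for this task. Much of its appeal is that it needs no simulator. It converges along a single exploring trajectory~\cite{tsitsiklis}, and its finite-time behavior in that setting is now well understood~\cite{li,peng}.

Several authors have accelerated Q-learning with the momentum of Polyak~\cite{polyak} and Nesterov~\cite{nesterov}. Examples are Speedy Q-learning (SpeedyQ)~\cite{azar}, Nesterov stochastic approximation (NeSA)~\cite{devraj} and the accelerated Q-learning (AQL) of Weng, Zhao, Xiong and Zhang~\cite{weng}. The variance-reduced scheme ROOT-SA~\cite{mou} has the same form. These methods apply each sample to two consecutive iterates, and their momentum weight tends to one. Their guarantees require synchronous, independent or martingale-difference samples.

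The guarantees that we know for Markovian data change the algorithm. Asynchronous SpeedyQ~\cite{azar2} waits until every state-action pair has been visited before it advances, and the analysis in~\cite{weng2} lets the momentum weight decay geometrically. Yet the parametric form of AQL in~\cite{weng} processes one transition at a time. NeSA was also run online in~\cite{devraj}, where it performed much worse than with deterministic sweeps. This raises a basic question: \emph{with the step sizes for which it was designed, what does AQL learn from a single trajectory?}

The closest results concern algorithms without momentum. Stochastic approximation with a constant step size is biased under Markovian noise~\cite{lauand,huo}. The bias has been expanded in powers of a small step size for linear recursions~\cite{huo}, and to first order for Q-learning~\cite{zhang}. At first sight these results are unrelated to AQL, whose learning rate tends to zero. We show that AQL contains a hidden constant step size. It equals one, so small-step expansions do not describe it.

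We make two contributions. The first is a convergence analysis of the nonlinear algorithm along a trajectory. We prove stability, give the limit in closed form in terms of hitting probabilities, and determine which step sizes are safe. The closed form also gives the stationary mean of tabular temporal-difference (TD) learning for every constant step size in $(0,1]$. The second contribution is a description of the error in corridors, reversible chains and grid worlds, where it can be of the same order as the values themselves. Our results do not contradict the synchronous theorem of~\cite{weng}, or its parametric experiments, which use replay and constant parameters.

Some of our tools are classical. Momentum is rewritten as averaging in~\cite{azar,flammarion}. The last exits of a stationary chain underlie a proof of the Markov chain tree theorem~\cite{anantharam}, and errors are followed backwards along the trajectory in the upper bounds of~\cite{peng}. The constant $\pi-1$ is known in the physics of vacancy-mediated diffusion~\cite{brummelhuis}. To our knowledge, its appearance in a learning algorithm is new.

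Section~\ref{sec:pre} recalls Q-learning and AQL. Section~\ref{sec:main} defines the online algorithm and states the convergence results, and Section~\ref{sec:models} evaluates the limit in standard models. The Appendix contains the proofs.

\section{Preliminaries}\label{sec:pre}

This section fixes the notation and recalls the accelerated scheme.

\subsection{Q-learning}

Let $(\mathcal X,\mathcal U,P,R,\gamma)$ be a Markov decision process (MDP) with rewards in $[0,R_{\max}]$ and discount factor $\gamma\in(0,1)$. We write $z=(x,u)$ for a state and an admissible action $u\in U(x)$, and $P(y|z)$ for the transition probability. A state $y$ with $P(y|z)>0$ is a \emph{successor} of $z$. Let $V_{\max}=R_{\max}/(1-\gamma)$, let $\norm{\cdot}$ be the supremum norm, and let $\M Q(y)=\max_{u\in U(y)}Q(y,u)$. The Bellman operator
\[
\T Q(z)=R(z)+\gamma\sum_yP(y|z)\,\M Q(y)
\]
is a $\gamma$-contraction with fixed point $Q^\star$. A deterministic policy $\pi$ has Q-function $Q^\pi$ and value function $J_\pi$, and $J^\star=\M Q^\star$. The policy is \emph{greedy} for $Q$ if $Q(y,\pi(y))=\M Q(y)$ for all $y$.

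By \emph{policy evaluation} we mean the case of one action per state. We then identify pairs with states and omit the policy from the notation.

\subsection{Accelerated Q-learning}

Given empirical Bellman operators $\T_k$, the generic form of AQL in~\cite{weng} is
\begin{equation}\label{eq:aql}
\begin{aligned}
S_k&=(1-a_k)Q_{k-1}+a_k\T_kQ_{k-1},\qquad S'_k=(1-a_k)Q_k+a_k\T_kQ_k,\\
Q_{k+1}&=S'_k+b_k(S'_k-S_k)+c_k(Q_k-Q_{k-1}).
\end{aligned}
\end{equation}
With $g_k(Q)=\T_kQ-Q$, this becomes
\begin{equation}\label{eq:compact}
Q_{k+1}=Q_k+a_kg_k(Q_k)+a_kb_k\big[g_k(Q_k)-g_k(Q_{k-1})\big]+(b_k+c_k)(Q_k-Q_{k-1}).
\end{equation}
We call $\eta_k=a_kb_k$ the \emph{Nesterov gain}. Table~\ref{tab} lists four published recursions of this form. In the table, $m\ge1/\gamma$ is the parameter of AQL and $\zeta\in(0,1]$ is a constant. The Q-learning experiments of~\cite{devraj} use $\zeta=1$.

\begin{table}[h]
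\centering
\caption{Instances of the recursion~\eqref{eq:compact}}\label{tab}
\begin{tabular}{|l||c|c|c|c|}
\hline
 & $a_k$ & $b_k$ & $b_k+c_k$ & $\lim\eta_k$\\
\hline
AQL~\cite{weng} & $1/(k+1)$ & $k-m-1$ & $(k-m)/(k+1)$ & $1$\\
SpeedyQ~\cite{azar} & $1/(k+1)$ & $k-1$ & $(k-1)/(k+1)$ & $1$\\
NeSA~\cite{devraj} & $\zeta/(k+1)$ & $k+1$ & $1$ & $\zeta$\\
ROOT-SA~\cite{mou}, after burn-in & $\zeta/(k+1)$ & $k$ & $k/(k+1)$ & $\zeta$\\
\hline
\end{tabular}
\end{table}

\section{Accelerated Q-learning along a Trajectory}\label{sec:main}

Suppose that at time $k$ we see only the pair $z_k=(x_k,u_k)$ and the next state $x_{k+1}$. The operator $\T_k$ then overwrites one entry and keeps the others. If $e_z$ denotes the unit vector at $z$, this means
\begin{equation}\label{eq:g}
g_k(Q)=\big[R(z_k)+\gamma\M Q(x_{k+1})-Q(z_k)\big]e_{z_k}.
\end{equation}
The result is Algorithm~\ref{alg}. It is the parametric AQL of~\cite{weng} with one parameter per pair, where both evaluations use the same sample, as in the synchronous case. With the third row of Table~\ref{tab}, it is the NeSA recursion of~\cite{devraj} applied to online Q-learning.

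\begin{algorithm}[h]
\caption{Online Accelerated Q-learning}\label{alg}
\begin{tabbing}
\textbf{Input:} arbitrary $Q_0$, $Q_{-1}$ and $x_0$, behavior policy $\nu$, step sizes $a_k,b_k,c_k$\\
\textbf{for} \= $k=0,1,2,\dots$ \textbf{do}\\
\> Draw $u_k\sim\nu(\cdot|x_k)$ and observe $x_{k+1}\sim P(\cdot|x_k,u_k)$;\\
\> Compute $g_k(Q_k)$ and $g_k(Q_{k-1})$ from~\eqref{eq:g};\\
\> Compute $Q_{k+1}$ from~\eqref{eq:compact};\\
\textbf{end for}
\end{tabbing}
\end{algorithm}

The following two assumptions are in force throughout.

\begin{assumption}\label{as:chain}
The MDP is finite, and the chain $(z_k)$ is irreducible on the set of admissible pairs. It may be periodic. Its stationary law is denoted by $\mu$.
\end{assumption}

\begin{assumption}\label{as:steps}
The step sizes are deterministic. For large $k$ we have $0<b_k=O(k)$ and $0<\eta_k\le1$, and $\eta_k$ has a limit $\eta\in[0,1]$. The ratios $a_k/a_{k-1}$ and $b_k/b_{k-1}$ are $1+O(1/k)$. For some $\kappa\in(0,1)$,
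\[
1/b_k+|b_k+c_k-1|=O(\epsilon_k),\qquad\text{where }\epsilon_k:=\eta_kk^{-\kappa}.
\]
\end{assumption}

Every row of Table~\ref{tab} satisfies Assumption~\ref{as:steps}. So does AQL with $a_k$ replaced by $(k+1)^{-1-s}$ for some $0<s<1$, in which case $\eta=0$.

\subsection{The Tile Process}

The analysis rests on the extrapolated tables
\[
D_k=b_{k-1}Q_k-(b_{k-1}-1)Q_{k-1},\qquad d_k=b_{k-1}\M Q_k-(b_{k-1}-1)\M Q_{k-1}.
\]
We use them only for large $k$, so that $b_{k-1}\ge1$. The iterate is their running average:
\begin{equation}\label{eq:avg}
Q_k=Q_{k-1}+(D_k-Q_{k-1})/b_{k-1}.
\end{equation}

\begin{lemma}\label{lem:stable}
Almost surely, $Q_k$ and $D_k$ are bounded, all their limit points have entries in $[0,V_{\max}]$, and
\begin{equation}\label{eq:D}
D_{k+1}=D_k+\eta_k\big[R(z_k)+\gamma d_k(x_{k+1})-D_k(z_k)\big]e_{z_k}+O(\epsilon_k).
\end{equation}
\end{lemma}

Thus $D_k$ performs TD learning with step size close to $\eta$. To see what this does, take $\eta=1$ and policy evaluation without self-loops. When the agent moves from $x$ to $y$, the entry at $y$ is copied to $x$, after discounting and adding $R(x)$. The old entry at $y$ is erased at the next step, before it can be read again. So the entries slide like the tiles of the fifteen puzzle, with the agent as the hole. Each tile records the rewards along its own path, and this path does not have the law of the agent's path.

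We now define that law in general. Let $\Prob_y$ and $\E_y$ refer to the behavior chain started in state $y$. Let $\tau_z\ge0$ and $\tau_x\ge0$ be the first times at which it is at the pair $z$ and in the state $x$. For two pairs $v,z$, put $h_{v,z}(y)=\Prob_y(\tau_v\le\tau_z)$ and
\begin{equation}\label{eq:K}
K_1(y|v,z)=\frac{P(y|z)\,h_{v,z}(y)}{\sum_{y'}P(y'|z)\,h_{v,z}(y')},\qquad
K(y|v,z)=(1-\eta)P(y|z)+\eta K_1(y|v,z).
\end{equation}
The denominator is positive by irreducibility, and $K_1(\cdot|z,z)=P(\cdot|z)$. For $v\ne z$, $K_1$ is a transition out of $z$ conditioned on reaching $v$ before returning to $z$.

The \emph{tile process} of a policy $\pi$ starts from $Y_{-1}\sim\mu$ and $Y_0=z$. At each step it draws $y\sim K(\cdot|Y_{t-1},Y_t)$ and moves to $Y_{t+1}=(y,\pi(y))$. The \emph{tile value} is
\begin{equation}\label{eq:tile}
\tQ^\pi(z)=\E\sum_{t\ge0}\gamma^tR(Y_t).
\end{equation}
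Equivalently, $\tQ^\pi(z)=\sum_v\mu(v)F(v,z)$, where $F$ is the unique solution of the linear system
\begin{equation}\label{eq:F}
F(v,z)=R(z)+\gamma\sum_yK(y|v,z)\,F\big(z,(y,\pi(y))\big).
\end{equation}

\subsection{Convergence Analysis of Online AQL}

Our main theorem says that the algorithm learns the tile value.

\begin{theorem}\label{thm:main}
Let $\eta>0$. Almost surely, if a policy $\pi$ is greedy for $Q_k$ for all large $k$, then $Q_k\to\tQ^\pi$. In particular, in policy evaluation $Q_k\to\tQ$ almost surely.
\end{theorem}

The tile value depends on the step sizes only through $\eta$. It is therefore the same for AQL with any $m$, for SpeedyQ, and for NeSA with $\zeta=1$. The next theorem needs no condition on the greedy policies and allows ties between optimal actions.

\begin{theorem}\label{thm:gain}
There is a constant $C$, depending only on $P$ and $\nu$, such that almost surely
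\[
\limsup_{k\to\infty}\norm{Q_k-Q^\star}\le\frac{C\eta V_{\max}}{1-\gamma}.
\]
In particular, $Q_k\to Q^\star$ almost surely if $\eta=0$.
\end{theorem}

If the optimal policy $\pi^\star$ is unique and $\eta>0$ is small enough, Theorem~\ref{thm:gain} makes $\pi^\star$ eventually greedy. Theorem~\ref{thm:main} then gives $Q_k\to\tQ^{\pi^\star}$ almost surely.

\subsection{Comparison with the Optimal Q-function}

Even the first step of a tile usually has the wrong law. We show in Lemma~\ref{lem:td} that this law is
\begin{equation}\label{eq:first}
\widetilde P(y|z):=\sum_v\mu(v)K(y|v,z)=P(y|z)\big[1-\eta+\eta\,\mu(z)(1+\E_y\tau_z)\big].
\end{equation}
Successors from which the return takes longer receive more weight. We call the behavior chain \emph{balanced} if, for every pair $z=(x,u)$, the mean hitting time $\E_y\tau_x$ is the same for all successors $y$ of $z$. This is a strong symmetry. It fails as soon as $0<P(x|x,u)<1$ for one pair, as when the agent may slip against a wall in FrozenLake with restarts.

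\begin{corollary}\label{cor:generic}
Let $\eta>0$ and suppose that the chain is not balanced. Then, for all but finitely many $\gamma$ and for all $R$ outside a finite union of hyperplanes (depending on $\gamma$), we have $\Prob(Q_k\to Q^\star)=0$.
\end{corollary}

Together with Theorem~\ref{thm:gain}, this gives a dichotomy. \emph{Under Assumptions~\ref{as:chain} and~\ref{as:steps}, online AQL converges to $Q^\star$ on every MDP if and only if $a_kb_k\to0$.}

\section{THE LIMIT IN STANDARD MODELS}\label{sec:models}

We now examine the size and the direction of the error. The statements below are exact consequences of the preceding analysis.

\subsection{Corridors and Doorways}

In this subsection $\eta=1$, as in~\cite{weng}. For policy evaluation, form the undirected graph that joins two distinct states if one is a successor of the other. Its \emph{biconnected components} are its bridges and its maximal 2-connected subgraphs. As in sliding puzzles on graphs~\cite{wilson}, a tile cannot pass through a cut vertex.

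\begin{proposition}\label{prop:cut}
In policy evaluation with $\eta=1$, the limit $\tQ(x)$ depends only on the rewards at $x$ and in the biconnected components that contain $x$.
\end{proposition}

In a corridor or a birth-death queue, no state ever learns about a reward two steps away. For example, take the simple random walk on a path with three states, with $R=(0,0,1)$ and $\gamma=0.9$. A tile bounces forever on the first edge that it crosses, so
\[
Q_k\to\frac{(0,\ \gamma/2,\ 1)}{1-\gamma^2}\approx(0,\ 2.37,\ 5.26),\qquad\text{whereas}\qquad Q^\star\approx(2.13,\ 2.37,\ 3.13).
\]
The learned policy is affected as well.

\begin{proposition}\label{prop:control}
Let $\eta=1$.
\begin{enumerate}
\item[(a)] For all $\gamma,\varepsilon\in(0,1)$ there are an MDP with $R_{\max}=1$, a state $s$ and a policy $\pi$ such that
\[
J^\star(s)\ge\frac{\gamma^2}{4(1-\gamma)},\qquad J_\pi(s)\le\varepsilon J^\star(s),
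\]
and the following holds for every initialization and every behavior policy satisfying Assumption~\ref{as:chain}. Almost surely, $Q_k$ converges and $\pi$ is eventually its only greedy policy.
\item[(b)] For $\gamma>6/7$ there is an MDP with three states and two policies in which, under uniform exploration, each policy is almost surely the only greedy policy infinitely often. At the decision state, one policy has positive value and the other has value zero.
\end{enumerate}
\end{proposition}

Part (b) shows that the hypothesis on the greedy policy in Theorem~\ref{thm:main} does not hold automatically.

\subsection{Reversible Chains}

Corollary~\ref{cor:generic} leaves out balanced chains, such as the simple random walks on cycles, square tori and hypercubes. If such a chain is reversible, the error has a definite sign: the learned values follow the immediate reward too closely.

\begin{theorem}\label{thm:rev}
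Consider policy evaluation for a balanced reversible chain with at least two states, and let $\eta>0$. For every $\gamma$ and every $R$,
\[
\sum_x\mu(x)R(x)\big[\tQ(x)-Q^\star(x)\big]\ge0.
\]
Equality holds if and only if the samples are noiseless at $Q^\star$, that is, $Q^\star(x)=R(x)+\gamma Q^\star(y)$ for every state $x$ and each of its successors $y$.
\end{theorem}

On these chains, any sampling noise at $Q^\star$ makes the limit wrong. The proof is related to the ordering of lifted Markov chains in~\cite{andrieu}.

\subsection{Grid Worlds}

Consider policy evaluation for the simple random walk on the $N\times N$ torus. In this subsection and its proof, $\pi$ denotes the number $3.14\ldots$, and subscripts show the discount factor. We choose a horizon of order $N^2$, which is the time needed to cross the grid.

\begin{theorem}\label{thm:grid}
Fix $\eta\in(0,1]$, $\lambda>0$ and a continuous function $r\ge0$ on the unit torus. Let $R(x)=r(x/N)$ and $1-\gamma=\lambda/N^2$, and define $\gamma'$ by
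\[
1-\gamma'=\chi\,(1-\gamma),\qquad\chi=\frac{\pi+\eta(\pi-2)}{\pi-\eta(\pi-2)}.
\]
Then $\lVert(1-\gamma)\tQ_\gamma-(1-\gamma')Q^\star_{\gamma'}\rVert\to0$ as $N\to\infty$. For $\eta=1$ we have $\chi=\pi-1$.
\end{theorem}

On a large grid, online AQL therefore returns the normalized values of a horizon that is $\pi-1\approx2.14$ times shorter than the one requested.

\section{CONCLUSION}

We determined what momentum-based Q-learning learns from a single trajectory. The Nesterov gain $a_kb_k$ acts as a hidden step size. If it vanishes, the algorithm converges to $Q^\star$. If it does not, and the greedy policy settles, the algorithm converges to the value of a tile in a sliding puzzle driven by the agent.

Our results are asymptotic and tabular, and the behavior policy is fixed. When the greedy policy switches forever, we have only Lemma~\ref{lem:stable} and Theorem~\ref{thm:gain}, and we do not know whether the values still converge. It would also be useful to know how large a replay buffer must be to make the effect negligible.

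\begin{thebibliography}{99}
\bibitem{anantharam} V.~Anantharam and P.~Tsoucas. A proof of the Markov chain tree theorem. \emph{Statistics \& Probability Letters}, 8:189--192, 1989.
\bibitem{andrieu} C.~Andrieu and S.~Livingstone. Peskun--Tierney ordering for Markovian Monte Carlo: beyond the reversible scenario. \emph{Annals of Statistics}, 49:1958--1981, 2021.
\bibitem{azar} M.~G. Azar, R.~Munos, M.~Ghavamzadeh, and H.~J. Kappen. Speedy Q-learning. In \emph{Advances in Neural Information Processing Systems}, 2011.
\bibitem{azar2} M.~G. Azar, R.~Munos, M.~Ghavamzadeh, and H.~J. Kappen. Reinforcement learning with a near optimal rate of convergence. Technical report, INRIA, 2011.
\bibitem{bmp} A.~Benveniste, M.~M\'etivier, and P.~Priouret. \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.
\bibitem{brummelhuis} M.~J. A.~M. Brummelhuis and H.~J. Hilhorst. Single-vacancy induced motion of a tracer particle in a two-dimensional lattice gas. \emph{Journal of Statistical Physics}, 53:249--278, 1988.
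\bibitem{devraj} A.~M. Devraj, A.~Bu\v{s}i\'c, and S.~Meyn. Optimal matrix momentum stochastic approximation and applications to Q-learning. arXiv:1809.06277, 2018.
\bibitem{flammarion} N.~Flammarion and F.~Bach. From averaging to acceleration, there is only a step-size. In \emph{Conference on Learning Theory}, 2015.
\bibitem{hall} P.~Hall and C.~C. Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.
\bibitem{huo} D.~Huo, Y.~Chen, and Q.~Xie. Bias and extrapolation in Markovian linear stochastic approximation with constant stepsizes. arXiv:2210.00953, 2022.
\bibitem{lauand} C.~K. Lauand and S.~Meyn. Bias in stochastic approximation cannot be eliminated with averaging. In \emph{Allerton Conference}, 2022.
\bibitem{li} G.~Li, C.~Cai, Y.~Chen, Y.~Wei, and Y.~Chi. Is Q-learning minimax optimal? A tight sample complexity analysis. arXiv:2102.06548, 2021.
\bibitem{mou} W.~Mou, K.~Khamaru, M.~J. Wainwright, P.~L. Bartlett, and M.~I. Jordan. Optimal variance-reduced stochastic approximation in Banach spaces. arXiv:2201.08518, 2022.
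\bibitem{nesterov} Y.~Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. \emph{Soviet Mathematics Doklady}, 27:372--376, 1983.
\bibitem{peng} Y.~Peng. Hitting-time bounds for asynchronous Q-learning. arXiv:2610.13901, 2026.
\bibitem{polyak} B.~T. Polyak. Some methods of speeding up the convergence of iteration methods. \emph{USSR Computational Mathematics and Mathematical Physics}, 4(5):1--17, 1964.
\bibitem{spitzer} F.~Spitzer. \emph{Principles of Random Walk}. Springer, second edition, 1976.
\bibitem{tsitsiklis} J.~N. Tsitsiklis. Asynchronous stochastic approximation and Q-learning. \emph{Machine Learning}, 16:185--202, 1994.
\bibitem{watkins} C.~J. C.~H. Watkins and P.~Dayan. Q-learning. \emph{Machine Learning}, 8:279--292, 1992.
\bibitem{weng2} B.~Weng, H.~Xiong, L.~Zhao, Y.~Liang, and W.~Zhang. Momentum Q-learning with finite-sample convergence guarantee. arXiv:2007.15418, 2020.
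\bibitem{weng} B.~Weng, L.~Zhao, H.~Xiong, and W.~Zhang. Momentum-based accelerated Q-learning. arXiv:1910.11673, 2019.
\bibitem{wilson} R.~M. Wilson. Graph puzzles, homotopy, and the alternating group. \emph{Journal of Combinatorial Theory, Series B}, 16:86--96, 1974.
\bibitem{zhang} Y.~Zhang and Q.~Xie. Constant stepsize Q-learning: distributional convergence, bias and extrapolation. arXiv:2401.13884, 2024.
\end{thebibliography}

\section*{APPENDIX}

\noindent\textbf{Averaging over blocks:}

Starting from a large time, cut the time axis into consecutive \emph{blocks} $I=[i,i+n)$ of length $n=\lceil i^{\kappa/2}/\eta_i\rceil$. Limits over blocks are taken as $i\to\infty$. Assumption~\ref{as:steps} gives $1/i=O(1/b_i)=O(\eta_ii^{-\kappa})$, so $i^{\kappa/2}\le n=o(i)$. Hence $b_k/b_i\to1$ and $\eta_k/\eta_i\to1$ uniformly over $k\in I$, and
\begin{equation}\label{eq:blocks}
n\eta_i\to\infty,\qquad\sum_{k\in I}\epsilon_k\to0,\qquad\frac n{b_i}\to0,\qquad\sum_I\frac n{b_i}=\infty.
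\end{equation}
We write $\bar f_I$ for the average of a sequence $f_k$ over $I$.

\begin{lemma}\label{lem:avg}
If $f_k$ is a bounded real sequence and $q_k=q_{k-1}+(f_k-q_{k-1})/b_{k-1}$, then $\limsup_kq_k\le\limsup_I\bar f_I$.
\end{lemma}
\begin{proof}
The sequence $q_k$ is bounded, because $b_k\ge1$ eventually. Put $s=n/b_i$. Within $I$ the sequence moves by $O(s)$, so $q_{i+n-1}=(1-s)q_{i-1}+s(\bar f_I+o(1))$. The claim follows from $s\to0$ and $\sum_Is=\infty$.
\end{proof}

The second lemma is the Poisson equation argument of~\cite{bmp}.

\begin{lemma}\label{lem:poisson}
Let $\phi_k=\phi(z_{k-L},\dots,z_{k+1})$ for a fixed $L$ and a fixed function $\phi$ with stationary mean $\E\phi$. Let $f_k$ be an almost surely bounded real sequence such that $f_k$ is determined by $z_0,\dots,z_{k+1}$. Then almost surely
\[
\Big|\sum_{k\in I}(\phi_k-\E\phi)f_k\Big|\le C_\phi\sum_{k\in I}|f_{k+1}-f_k|+o(n),
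\]
where $C_\phi$ depends only on $\phi$, $P$ and $\nu$. In particular, $\bar\phi_I\to\E\phi$.
\end{lemma}
\begin{proof}
The windows $w_k=(z_{k-L},\dots,z_{k+1})$ form a finite irreducible chain. So there is a function $\psi$ with
\[
\phi_k-\E\phi=\psi(w_k)-\E[\psi(w_{k+1})|w_k]=\psi(w_k)-\psi(w_{k+1})+\xi_{k+1},
\]
where $\xi_{k+1}$ is a bounded martingale difference. Summation by parts bounds the contribution of $\psi(w_k)-\psi(w_{k+1})$ by $\norm\psi\sum_{k\in I}|f_{k+1}-f_k|+O(1)$.

For the other term, truncate $f_k$ at an integer level. The Hoeffding--Azuma inequality says that a sum of $n$ martingale differences bounded by $B$ exceeds $t$ in absolute value with probability at most $2\exp(-t^2/(2nB^2))$. For $t=n^{3/4}$, these probabilities are summable over the blocks, since $n\ge i^{\kappa/2}$. By the Borel--Cantelli lemma the truncated sum is $o(n)$ for every level. Almost surely, some level leaves $f_k$ unchanged.
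\end{proof}

\noindent\textbf{Proof of Lemma~\ref{lem:stable}:}

\begin{proof}
Let $\Delta_k=Q_k-Q_{k-1}$. By~\eqref{eq:compact},
\[
D_{k+1}=Q_k+b_k\Delta_{k+1}=Q_k+b_k(b_k+c_k)\Delta_k+\eta_k\big[(b_k+1)g_k(Q_k)-b_kg_k(Q_{k-1})\big].
\]
The bracket in~\eqref{eq:D}, multiplied by $e_{z_k}$, equals $b_{k-1}g_k(Q_k)-(b_{k-1}-1)g_k(Q_{k-1})$. The remainder in~\eqref{eq:D} is therefore exactly
\[
\omega_k=\big[1+b_k(b_k+c_k)-b_{k-1}\big]\Delta_k+\eta_k(1+b_k-b_{k-1})\big[g_k(Q_k)-g_k(Q_{k-1})\big].
\]
We have $b_k-b_{k-1}=O(1)$, the map $g_k$ is $2$-Lipschitz, and $\Delta_k=(D_k-Q_{k-1})/b_{k-1}$. Hence
\begin{equation}\label{eq:omega}
\norm{\omega_k}=O(\epsilon_k)\norm{D_k-Q_{k-1}}.
\end{equation}

Let $\pi_k$ be any greedy policy for $Q_k$. Since $b_{k-1}\ge1$, the definitions of $D_k$ and $d_k$ give
\begin{equation}\label{eq:sandwich}
D_k(y,\pi_{k-1}(y))\le d_k(y)\le D_k(y,\pi_k(y)).
\end{equation}
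So $d_k(y)$ is a convex combination of entries of $D_k$, and we can write
\[
D_{k+1}=B_kD_k+\eta_kR(z_k)e_{z_k}+\omega_k.
\]
Here $B_k$ is a nonnegative matrix that equals the identity outside row $z_k$, and that row sums to $1-\eta_k(1-\gamma)$. Without $\omega_k$, this affine map preserves the cube $\mathcal C$ of tables with entries in $[0,V_{\max}]$.

Consider a stretch of time in which every pair is visited. Applying the product of the $B_k$ to the all-ones vector shows that its norm is at most $1-(1-\gamma)\min\eta_k$, where the minimum is over the stretch. Fix a finite path of positive probability that visits every pair. By Lemma~\ref{lem:poisson}, every late block contains at least $cn$ disjoint copies of it, for some $c>0$. Since $n\eta_i\to\infty$, the product of the $B_k$ over a block tends to zero.

Let $\Lambda_k$ be the largest of $\norm{D_j}$ and $\norm{Q_{j-1}}$ over $j\le k$. Unroll the recursion from the start of the block before the one containing $k$. By~\eqref{eq:blocks} and~\eqref{eq:omega},
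\[
\operatorname{dist}(D_k,\mathcal C)\le o(1)\,\Lambda_{k-1}.
\]
Also $\norm{Q_{k-1}}\le\Lambda_{k-1}$ by~\eqref{eq:avg}. Thus for large $k$,
\[
\Lambda_k\le\max\{\Lambda_{k-1},\,V_{\max}+\Lambda_{k-1}/2\}\le\max\{\Lambda_{k-1},\,2V_{\max}\},
\]
and $\Lambda_k$ is bounded. It follows that $\omega_k=O(\epsilon_k)$ and that $D_k$ approaches $\mathcal C$. So does $Q_k$, by~\eqref{eq:avg} and Lemma~\ref{lem:avg}.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main}:}

We first compute the stationary mean of the TD update
\begin{equation}\label{eq:td}
D(z_k)\leftarrow(1-\eta)D(z_k)+\eta\big[R(z_k)+\gamma D(x_{k+1},\pi(x_{k+1}))\big].
\end{equation}
Let $D^L_k$ be the table obtained from zero by applying~\eqref{eq:td} at times $k-L,\dots,k-1$.

\begin{lemma}\label{lem:td}
Let $\eta>0$ and let $(z_k)_{k\in\mathbb Z}$ be stationary. Then $\E D^L_0\to\tQ^\pi$ as $L\to\infty$. Moreover,~\eqref{eq:first} holds.
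\end{lemma}
\begin{proof}
Let $y^-(z)$ be the state that follows the last visit to $z$ strictly before time $0$, and let
\[
G_z(y,v)=\E_y\,\#\{0\le j\le\tau_z:\ z_j=v\}.
\]
Splitting according to the time $-j-1$ of that visit gives
\[
\Prob\big(z_0=v,\ y^-(z)=y\big)=\sum_{j\ge0}\mu(z)P(y|z)\,\Prob_y(z_j=v,\ \tau_z\ge j)=\mu(z)P(y|z)G_z(y,v).
\]
By the strong Markov property at $\tau_v$, $G_z(y,v)$ is $h_{v,z}(y)$ times a factor that does not depend on $y$. So the law of $y^-(z)$ given $z_0=v$ is $K_1(\cdot|v,z)$, that is,
\begin{equation}\label{eq:green}
\mu(v)K_1(y|v,z)=\mu(z)P(y|z)G_z(y,v).
\end{equation}
Since $\sum_vG_z(y,v)=1+\E_y\tau_z$, summing over $v$ proves~\eqref{eq:first}.

Now mark each time with probability $\eta$, independently of everything else. Apply~\eqref{eq:td} with step size one at marked times, and do nothing at the other times. By induction on time, the conditional mean of the resulting table given the trajectory is $D^L_0$.

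We trace the entry at $z$ backwards. Put $k_{-1}=0$, $Y_{-1}=z_0$ and $Y_0=z$. For $t\ge0$, let $k_t$ be the last marked visit to $Y_t$ strictly before $k_{t-1}$, and put $Y_{t+1}=(x_{k_t+1},\pi(x_{k_t+1}))$. These times are almost surely finite. The marked table has the entry $\sum_{t\ge0:\,k_t\ge-L}\gamma^tR(Y_t)$ at $z$. By monotone convergence,
\[
\E D_0^L(z)\to\E\sum_{t\ge0}\gamma^tR(Y_t).
\]

It remains to identify the law of $(Y_t)$. Reveal the trajectory and the marks in reverse time. The reversed trajectory is a Markov chain, and $-k_{t-1}$ is a stopping time. At that time the chain is at $Y_{t-1}$, the pair $Y_t$ is known, and the earlier marks have not been revealed. By the strong Markov property and the first paragraph, the most recent visit to $Y_t$ before $k_{t-1}$ is followed by a state with law $K_1(\cdot|Y_{t-1},Y_t)$. That visit is marked with probability $\eta$.

If it is not marked, the search continues from $Y_t$ itself. Each earlier visit is then followed by a state with law $K_1(\cdot|Y_t,Y_t)=P(\cdot|Y_t)$, and the marks choose among these visits independently of the trajectory. Thus $x_{k_t+1}$ has conditional law $K(\cdot|Y_{t-1},Y_t)$, and $(Y_t)$ is the tile process.
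\end{proof}

We can now prove the theorem.

\begin{proof}
There are finitely many policies, so fix $\pi$ and work on the event that it is eventually greedy. Then~\eqref{eq:sandwich} gives $d_k(y)=D_k(y,\pi(y))$ for large $k$. By Lemma~\ref{lem:stable} and $\eta_k\to\eta$, each step of $D_k$ differs from~\eqref{eq:td} by $o(1)$.

Let $\varrho^L_k\le1$ be the norm of the product of the linear parts of~\eqref{eq:td} at times $k-L,\dots,k-1$. For fixed $L$,
\[
\norm{D_k-D_k^L}\le\varrho_k^L\norm{D_{k-L}}+o(1)\le V_{\max}\,\varrho^L_k+o(1).
\]
Both $D^L_k$ and $\varrho^L_k$ are fixed functions of $(z_{k-L},\dots,z_k)$. Lemma~\ref{lem:poisson} therefore gives, with stationary expectations,
\[
\limsup_I\norm{\bar D_I-\E D_0^L}\le V_{\max}\,\E\varrho_0^L.
\]
Each disjoint stretch that visits all pairs contributes a factor of at most $1-\eta(1-\gamma)$ to $\varrho^L_0$. Hence $\E\varrho_0^L\to0$ as $L\to\infty$. Lemma~\ref{lem:td} now yields $\bar D_I\to\tQ^\pi$. Applying Lemma~\ref{lem:avg} to each coordinate of~\eqref{eq:avg}, with both signs, gives $Q_k\to\tQ^\pi$.
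\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:gain}:}

\begin{proof}
Fix a pair $z$, and put
\[
f_k(y)=R(z)+\gamma d_k(y)-D_k(z),\qquad H_k=\sum_yP(y|z)f_k(y).
\]
Let $E_k=(\T Q_k-Q_k)(z)$ be the Bellman residual. The definitions of $D_k$ and $d_k$ give $H_k=b_{k-1}E_k-(b_{k-1}-1)E_{k-1}$, that is,
\begin{equation}\label{eq:res}
E_k=E_{k-1}+(H_k-E_{k-1})/b_{k-1}.
\end{equation}
So it suffices to bound the block averages of $H_k$. Sum coordinate $z$ of~\eqref{eq:D} over a block and divide by $n\eta_i$. By boundedness and~\eqref{eq:blocks},
\begin{equation}\label{eq:sampled}
\frac1n\sum_{k\in I}\sum_y\mathbf 1\{z_k=z,\ x_{k+1}=y\}\,f_k(y)\to0.
\end{equation}

We next bound the variation of $f_k(y)$. Lemma~\ref{lem:stable} and~\eqref{eq:sandwich} give $\norm{D_{k+1}-D_k}\le\eta V_{\max}+o(1)$. The sequence $d_k(y)$ may jump when the greedy action changes. However, its downward moves are small, because~\eqref{eq:sandwich} gives
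\[
d_{k+1}(y)-d_k(y)\ge D_{k+1}(y,\pi_k(y))-D_k(y,\pi_k(y))\ge-\eta V_{\max}-o(1).
\]
The total variation of a sequence is its net change plus twice its downward variation. As $d_k$ is bounded, we obtain
\[
\sum_{k\in I}|f_{k+1}(y)-f_k(y)|\le n\,\big(3\eta V_{\max}+o(1)\big).
\]
By Lemma~\ref{lem:poisson}, we may replace each indicator in~\eqref{eq:sampled} by its mean $\mu(z)P(y|z)$ at a cost of $3C_\phi\eta V_{\max}+o(1)$. Thus $\limsup_I|\bar H_I|\le C\eta V_{\max}$ for every $z$, where $C$ depends only on $P$ and $\nu$.

Lemma~\ref{lem:avg} and~\eqref{eq:res} give $\limsup\norm{\T Q_k-Q_k}\le C\eta V_{\max}$. Finally, $\norm{Q-Q^\star}\le\norm{\T Q-Q}/(1-\gamma)$ by the contraction property.
\end{proof}

\noindent\textbf{Proof of Corollary~\ref{cor:generic}:}

\begin{proof}
Let $z=(x,u)$ be a pair at which balance fails. Since $\E_y\tau_z=\E_y\tau_x+\E_x\tau_z$, formula~\eqref{eq:first} shows that $\widetilde P(\cdot|z)\ne P(\cdot|z)$.

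For each policy $\pi$, the difference $\tQ^\pi(z)-Q^\pi(z)$ is a linear form in $R$ whose coefficients are rational in $\gamma$. Its derivative at $\gamma=0$ is the nonzero form
\[
\sum_y\big[\widetilde P(y|z)-P(y|z)\big]R(y,\pi(y)).
\]
For all but finitely many $\gamma$, the difference therefore vanishes only on a hyperplane. For $u'\ne\pi(y)$, the tie $Q^\pi(y,u')=Q^\pi(y,\pi(y))$ also defines a hyperplane, since only the left side depends on $R(y,u')$.

Outside all these hyperplanes, $Q^\star$ has a unique greedy policy $\pi^\star$, and $\tQ^{\pi^\star}\neq Q^\star$. If $Q_k\to Q^\star$, then $\pi^\star$ is eventually greedy. By Theorem~\ref{thm:main}, convergence to $Q^\star$ thus has probability zero.
\end{proof}

\noindent\textbf{Proof of Proposition~\ref{prop:cut}:}

\begin{proof}
Suppose that the tile has just moved from $v$ to $z\ne v$, and moves next to $y$. Then $h_{v,z}(y)>0$, so $y\ne z$ and there is a path from $y$ to $v$ that avoids $z$. Either $y=v$, or this path closes a cycle through the edges $\{v,z\}$ and $\{z,y\}$. In both cases the two edges lie in the same biconnected component. A tile started at $x$ therefore stays in the component of the first edge that it crosses, and this component contains $x$.
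\end{proof}

\noindent\textbf{Proof of Proposition~\ref{prop:control}:}

\begin{proof}
(a) Let $r_0=\varepsilon\gamma^2/4$, and choose $L\ge2$ with $\gamma^{L+1}<1-\gamma$. The states are $s,p_1,\dots,p_L$ and $g$, and only $s$ has two actions.
\begin{itemize}
\item At $s$, the action \emph{stay} earns $r_0$ and remains at $s$, while \emph{go} leads to $p_1$.
\item From $p_1$ the agent moves to $g$ or to $p_2$, with probability $1/2$ each. The moves $p_2\to\dots\to p_L\to s$ are deterministic.
\item The state $g$ earns $1$. The agent remains there with probability $\gamma$ and otherwise returns to $p_1$.
\end{itemize}
All other rewards are zero. Counting only the first stay at $g$ gives $J^\star(s)\ge\gamma^2/(2(1-\gamma^2))\ge\gamma^2/(4(1-\gamma))$. The policy $\pi$ that stays has $J_\pi(s)=r_0/(1-\gamma)\le\varepsilon J^\star(s)$.

Every late block visits every pair. By~\eqref{eq:D},~\eqref{eq:blocks} and $\eta_k\to1$, we therefore have
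\begin{equation}\label{eq:last}
D_k(z)=R(z)+\gamma d_j(x_{j+1})+o(1),
\end{equation}
where $j<k$ is the time of the last visit to $z$, and $j\to\infty$ with $k$.

Call an entry of $D_k$ \emph{inner} if it belongs to one of $s,p_2,\dots,p_L$, or if it belongs to $p_1$ and $x_k=s$. Whenever the agent is at $s$, its last departure from $p_1$ led to $p_2$. So, by~\eqref{eq:last} and~\eqref{eq:sandwich}, each inner entry is at most $r_0+o(1)$ plus $\gamma$ times an inner entry of $D_j$. The upper limit $\ell$ of the inner entries is finite and satisfies $\ell\le r_0+\gamma\ell$. Hence $\ell\le r_0/(1-\gamma)$.

Applying~\eqref{eq:last} along the $L+1$ reward-free pairs $(s,\text{go}),p_1,\dots,p_L$ gives
\[
\limsup D_k(s,\text{go})\le\gamma^{L+1}\ell<r_0\le\liminf D_k(s,\text{stay}).
\]
The last inequality follows from~\eqref{eq:last} and $\liminf d_j(s)\ge0$. By Lemma~\ref{lem:avg}, the same bounds hold for $Q_k$. So $\pi$ is eventually the only greedy policy, and $Q_k$ converges by Theorem~\ref{thm:main}.

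(b) The states are $s$, $g$ and $p$. At $s$, \emph{stay} remains at $s$, and \emph{go} leads to $g$ or $p$ with probability $1/2$ each. The state $g$ earns $1$ and returns to $s$. The state $p$ returns to $s$ with probability $1/2$ and otherwise remains at $p$. All other rewards are zero.

Let $z=(s,\text{go})$. Under uniform exploration, $\E_g\tau_z=2$ and $\E_p\tau_z=3$, so~\eqref{eq:first} gives $\widetilde P(g|z)=3/7$. For the policy that stays,
\[
\tQ^{\rm stay}(s,\text{stay})=0<\tfrac37\gamma=\tQ^{\rm stay}(s,\text{go}).
\]
For the policy that goes,~\eqref{eq:K} shows that a tile that moves from $z$ to $g$ or $p$ alternates forever between that state and $z$. A tile that enters $z$ from $(s,\text{stay})$ moves on to $g$ with probability $1/2$, because $h_{(s,\text{stay}),z}=1/2$ at both successors. For $\gamma>6/7$ it follows that
\[
\tQ^{\rm go}(s,\text{go})=\frac37\cdot\frac{\gamma}{1-\gamma^2}<\frac\gamma2\cdot\frac{\gamma}{1-\gamma^2}=\tQ^{\rm go}(s,\text{stay}).
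\]
Neither policy is greedy for its own tile value. By Theorem~\ref{thm:main}, almost surely neither is greedy for all large $k$, which is the claim.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:rev}:}

\begin{proof}
A balanced irreducible chain with at least two states has no self-loops, and $\widetilde P=P$ by~\eqref{eq:first}. Equip the functions on directed edges $(v,z)$ with the inner product given by the weights $c(v,z)=\mu(v)P(z|v)=c(z,v)$. We regard a function of the state as a function of the endpoint $z$. Define
\[
\mathsf Jf(v,z)=f(z,v),\qquad\Pi f(v,z)=\sum_yP(y|z)f(y,z),\qquad\mathsf K_1f(v,z)=\sum_yK_1(y|v,z)f(y,z).
\]
Then $\mathsf J$ is a self-adjoint isometry, and $\Pi$ is the orthogonal projection onto the functions of the state. By~\eqref{eq:green},
\[
c(v,z)K_1(y|v,z)=c(v,z)\,c(y,z)\,\frac{G_z(y,v)}{\mu(v)}.
\]
The matrix $(G_z(y,v)/\mu(v))_{y,v\ne z}$ is the inverse of $\operatorname{diag}(\mu)(I-P)$ with row and column $z$ removed. It is symmetric and positive definite, by reversibility and irreducibility. So $\mathsf K_1$ is self-adjoint and positive definite. It is also stochastic and fixes the functions of the state. Consequently, $\mathsf K=(1-\eta)\Pi+\eta\mathsf K_1$ satisfies $0\prec\mathsf K\preceq I$ and $\mathsf K\Pi=\Pi\mathsf K=\Pi$.

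The self-adjoint operator $\mathsf A=\mathsf K^{-1}-\gamma\mathsf J$ therefore satisfies $\mathsf A\succeq(1-\gamma)I$. On edges,~\eqref{eq:F} reads $F=R+\gamma\mathsf K\mathsf JF$, which is $\mathsf AF=R$. Since $\widetilde P=P$, we have $\tQ=R+\gamma\Pi\mathsf JF=\Pi F$. The Bellman equation reads $\Pi\mathsf AQ^\star=R$. Combining these three identities,
\[
\big\langle F-Q^\star,\mathsf A(F-Q^\star)\big\rangle=\langle F,R\rangle-2\langle Q^\star,R\rangle+\langle Q^\star,R\rangle=\big\langle\tQ-Q^\star,R\big\rangle.
\]
The left side is nonnegative. It vanishes exactly when $F=Q^\star$, that is, when $\mathsf AQ^\star=R$. This says that $Q^\star(z)-\gamma Q^\star(v)=R(z)$ on every edge.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:grid}:}

\begin{proof}
We first compute the kernel~\eqref{eq:K}. Let $\theta$ range over the nonzero points of $(2\pi/N)\{0,\dots,N-1\}^2$, and put
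\[
\Phi_N(y)=\frac1{N^2}\sum_\theta\frac{1-\cos(\theta\cdot y)}{1-\frac12(\cos\theta_1+\cos\theta_2)}.
\]
Then $\Phi_N(0)=0$ and $(P-I)\Phi_N=\mathbf 1_{\{0\}}-N^{-2}$. For neighbors $v$ and $z$ it follows that
\[
h_{v,z}(y)=\frac12+\frac{\Phi_N(y-z)-\Phi_N(y-v)}{2\Phi_N(1,0)},
\]
because the right side is harmonic off $\{v,z\}$, equals $1$ at $v$ and equals $0$ at $z$.

For fixed $y$, $\Phi_N(y)$ is a Riemann sum of a bounded function that is continuous almost everywhere. It converges to the potential kernel $\Phi(y)$ of the planar simple random walk. The values that we need are $\Phi(1,0)=1$, $\Phi(1,1)=4/\pi$ and $\Phi(2,0)=4-8/\pi$~\cite[Section~15]{spitzer}. So $h_{v,z}$ equals $1$ at $v$, tends to $4/\pi-1$ at the opposite neighbor of $z$, and tends to $1-2/\pi$ at the other two neighbors. These four numbers sum to $2$. The probabilities under $K_1$ therefore tend to
\[
\frac12\ \text{ (back)},\qquad\frac2\pi-\frac12\ \text{ (straight on)},\qquad\frac12-\frac1\pi\ \text{ (each side)}.
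\]

Lift the tile process to $\mathbb Z^2$, and let $\sigma_t=Y_t-Y_{t-1}$ for $t\ge1$. By symmetry, $\sigma_t$ is a stationary Markov chain on the four unit vectors, with uniform law. Its transition probabilities are bounded away from zero for large $N$, and
\[
\E[\sigma_{t+1}|\sigma_t]=\rho_N\sigma_t,\qquad\rho_N\to\rho=-\eta\,(1-2/\pi).
\]
Hence $Y_t+\rho_N\sigma_t/(1-\rho_N)$ is a martingale. Its increments $(\sigma_{t+1}-\rho_N\sigma_t)/(1-\rho_N)$ are bounded, and their covariance is
\[
\frac{1-\rho_N^2}{(1-\rho_N)^2}\cdot\frac I2\ \longrightarrow\ \frac{1+\rho}{1-\rho}\cdot\frac I2=\frac{I}{2\chi}.
\]
Their conditional covariances are bounded functions of $\sigma_t$. Since $\sigma_t$ mixes geometrically, uniformly in large $N$, the time averages of the conditional covariances converge in probability to the same limit.

We now use the martingale central limit theorem~\cite[Corollary~3.1]{hall}. If the increments of a martingale array tend to zero uniformly, and their summed conditional covariances converge in probability to a constant matrix $\Sigma$, then their sums converge in law to $\mathcal N(0,\Sigma)$. For $t/N^2\to s$, it shows that $(Y_t-Y_0)/N$ converges in law to $\mathcal N(0,sI/(2\chi))$.

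Let $T$ be independent of the tile process, with $\Prob(T=t)=(1-\gamma)\gamma^t$. By~\eqref{eq:tile},
\[
(1-\gamma)\tQ_\gamma(x)=\E\,r\big(x/N+(Y_T-Y_0)/N\big).
\]
Here $T/N^2$ converges in law to $W/\lambda$, where $W$ is a standard exponential variable. So $(Y_T-Y_0)/N$ converges in law to $\sqrt{W/(2\chi\lambda)}$ times an independent standard Gaussian vector. The simple random walk has step covariance $I/2$, so with $1-\gamma'=\chi\lambda/N^2$ its displacement has the same limit. Neither displacement law depends on $x$, and the translates of $r$ are bounded and equicontinuous. The difference of the two normalized values therefore tends to zero uniformly in $x$.
\end{proof}

\end{document}
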